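\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pol}{polar}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bA}{\mb{A}}\newcommand{\bB}{\mb{B}}\newcommand{\bD}{\mb{D}}
\newcommand{\bE}{\mb{E}}\newcommand{\bF}{\mb{F}}\newcommand{\bG}{\mb{G}}
\newcommand{\bH}{\mb{H}}\newcommand{\bI}{\mb{I}}\newcommand{\bL}{\mb{L}}
\newcommand{\bM}{\mb{M}}\newcommand{\bN}{\mb{N}}\newcommand{\bO}{\mb{O}}
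\newcommand{\bP}{\mb{P}}\newcommand{\bQ}{\mb{Q}}\newcommand{\bR}{\mb{R}}
\newcommand{\bS}{\mb{S}}\newcommand{\bU}{\mb{U}}\newcommand{\bV}{\mb{V}}
\newcommand{\bW}{\mb{W}}\newcommand{\bX}{\mb{X}}\newcommand{\bY}{\mb{Y}}
\newcommand{\bZ}{\mb{Z}}
\newcommand{\Sig}{\bm{\Sigma}}\newcommand{\Del}{\bm{\Delta}}
\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bxi}{\bm{\xi}}

\begin{document}

\title{Exact Low-Rank Subspace Segmentation\\ with a Corrupted Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-Rank Representation (LRR) removes errors from a data matrix by using the same corrupted matrix as a dictionary. Ni, Sun, Yuan, Yan and Cheong studied its version for random entrywise errors, added a positive semidefinite constraint (LRR-PSD), and asked for operational conditions like those known for Robust PCA. We give such conditions. Take $n$ samples in $\R^d$ from random subspaces of total dimension $r$, with incoherent coefficients, and corrupt any fixed fraction below one of the entries by independent symmetric subgaussian errors of arbitrary common scale. Although every column of the dictionary is then corrupted, LRR recovers the clean data \emph{exactly} once $n\ge d+C\sqrt{rd\log n}$, for ranks up to order $d/\log n$. The threshold is tight up to the logarithm: for $n\le d+c\sqrt{rd}$, recovery fails for every regularization parameter, except with probability exponentially small in $r$. When the signal is strong, LRR also recovers coherent data on which Principal Component Pursuit fails for every parameter. In contrast, LRR-PSD is never exact in this setting, although it is equivalent to LRR on clean data. The clean semidefinite kernel is instead obtained exactly from the row space of the LRR minimizer.
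\end{abstract}

\section{Introduction}

Our subject is subspace segmentation when no sample is free of gross errors.
\begin{problem}[Segmentation under Entrywise Corruption]\label{prob}
We observe $\bX=\bL+\bS\in\R^{d\times n}$. The columns of $\bL$ lie on unknown subspaces whose sum has dimension $r$, and $\bS$ is nonzero on an unknown random set containing a constant fraction of the entries. Recover $\bL$ and group its columns by subspace.
\end{problem}
Let $\bL=\bU\Sig\bV^\top$ be a skinny SVD. For independent subspaces the matrix $\bV\bV^\top$ is block-diagonal along the true groups~\cite{ck}, so it is the ideal kernel for segmentation. Ni et al.~\cite{ni} and Wei and Lin~\cite{wei} proved that it is the unique minimizer of LRR~\cite{lly} on clean data. In particular, a semidefinite constraint changes nothing when $\bS=\mb0$. For Problem~\ref{prob}, Ni et al.\ considered the programs
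\begin{align}
\mbox{(Robust LRR)}\qquad &\min.\ \nm{\bZ}_*+\lambda\nm{\bE}_1,\quad\text{s.t. }\bX=\bX\bZ+\bE,\label{lrr}\\
\mbox{(Robust LRR-PSD)}\qquad &\min.\ \nm{\bZ}_*+\lambda\nm{\bE}_1,\quad\text{s.t. }\bX=\bX\bZ+\bE,\ \bZ\succeq\mb0,\label{psd}
\end{align}
and left open the conditions under which they work.

There is an evident obstacle. The ideal kernel leaves the residual $\bX-\bX\bV\bV^\top=\bS-\bS\bV\bV^\top$, so it spreads the errors over the clean entries. Exact recovery needs a different matrix $\bZ$, one that builds clean samples out of corrupted ones.

\subsection{Prior Work on Error Correction by LRR}
The exact guarantees known for LRR with the dictionary $\bX$ concern outlying \emph{columns}. Liu, Xu and Yan~\cite{lxy} recover $\bV\bV^\top$ with the $\ell_{2,1}$ penalty when the remaining columns are clean. For more general errors, Liu et al.~\cite{liu} give an approximate bound. The use of a heavily corrupted dictionary has been regarded as a defect of the model (see~\cite{zhang}), and several variants replace it by an estimate of the clean data~\cite{wei,favaro}.

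For entrywise errors the benchmark is Principal Component Pursuit~\cite{clmw,cspw},
\begin{equation}\label{pcp}
\mbox{(PCP)}\qquad\min.\ \nm{\bX-\bE}_*+\lambda\nm{\bE}_1 .
\end{equation}
For incoherent $\bL$ of nearly linear rank, PCP corrects any fixed fraction below one of errors with random support and signs~\cite{ganesh}. The closest result to ours is due to Liu and Li~\cite{liuli}. They prove exact recovery for the $\ell_1$ version of LRR without any incoherence of $\bV$, but their dictionary is a \emph{given low-rank matrix whose range contains the range of} $\bL$. We know of no earlier exact recovery theorem for \eqref{lrr} in the setting of Problem~\ref{prob}.

\subsection{Present Investigation and Contributions}
When $\bX$ has full row rank, minimizing over $\bZ$ first turns \eqref{lrr} into
\[
\min.\ \nm{(\bX\bX^\top)^{-1/2}(\bX-\bE)}_*+\lambda\nm{\bE}_1 .
\]
Thus robust LRR is PCP with a whitened nuclear norm, and the right candidate for a minimizer is $\bX^\dagger\bL$. The weight depends on the errors, and it is badly conditioned near $n=d$ and whenever the signal is strong. We handle it through an exact formula for the effect of deleting one row of $\bX$. The same formula gives the sufficient and the necessary condition.

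Our contributions are the following.
\begin{enumerate}
\item Robust LRR is exact when the surplus $n-d$ of samples exceeds about $\sqrt{rd}$, and fails below that level (Theorems~\ref{thm:exact} and~\ref{thm:fail}). The threshold depends neither on the scale of the errors nor on the condition number of $\bL$.
\item For strong signals, the corrupted dictionary removes most of the coherence restriction of PCP, with no side information (Theorem~\ref{thm:pcp}).
\item The equivalence of LRR and LRR-PSD breaks down under corruption. No symmetric matrix corrects the errors, and for large errors LRR-PSD does not even have the right range (Theorems~\ref{thm:sym} and~\ref{thm:range}).
\end{enumerate}

\section{Subspace Segmentation with a Corrupted Dictionary}
After fixing the models, we state the recovery threshold and its corollaries, develop the lemmas, and give the proofs. The comparisons with PCP and LRR-PSD follow.

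\subsection{Notation and Preliminaries}
\subsubsection{Summary of Notation}
We write $\nm{\cdot}_2$, $\nm{\cdot}_F$ and $\nm{\cdot}_*$ for the operator, Frobenius and nuclear norms, $\nm{\cdot}_1$ and $\nm{\cdot}_\infty$ for the entrywise norms, and $\nm{\cdot}$ for the Euclidean norm of a vector. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\dagger$ is the pseudoinverse. The polar factor $\pol(\bZ)$ is obtained by replacing the nonzero singular values of $\bZ$ by ones. Projectors are orthogonal. With $r=\rank(\bL)\ge1$, put
\[
m=n-d,\qquad \alpha_i=\nm{\bU^\top\mb e_i}^2,\qquad \nu=\max_j\nm{\bV^\top\mb e_j}^2,\qquad \bQ=\bI-\bU\bU^\top,
\]
and let $\mathcal P_\perp(\Del)=\bQ\Del(\bI-\bV\bV^\top)$ and $\mathcal P(\Del)=\Del-\mathcal P_\perp(\Del)$. Note that $\sum_i\alpha_i=r$ and $\nu\ge r/n$.

If $\bX\bZ=\bL$ is solvable, then $\bX^\dagger\bL$ is its unique solution of least nuclear norm~\cite[Theorem~4.1]{liu}, and this solution has the same row space as $\bL$. We say that robust LRR is \emph{exact at} $\lambda$ if $(\bX^\dagger\bL,\bS)$ is the unique minimizer of \eqref{lrr}.

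\subsubsection{Error and Data Models}
The following error model is assumed throughout.
\begin{definition}[Errors of Scale $\tau$]
The entries of $\bS$ are independent, and for some $\tau,K,p>0$,
\[
\Ex S_{ij}=0,\qquad \Ex S_{ij}^2\ge\tau^2,\qquad \Ex e^{S_{ij}^2/(K\tau)^2}\le2,\qquad \Pb(S_{ij}=0)-|\Ex\sgn S_{ij}|\ge p .
\]
\end{definition}
The basic example is the one used in~\cite{ni}, where a fraction $\rho\in(0,1)$ of the entries receives centered Gaussian noise. If the entries are selected independently, then $p=1-\rho$ and $K$ depends only on $\rho$, whatever the variance. Any symmetric subgaussian law may replace the Gaussian, and for $\rho<1/2$ it need only be centered.

All constants $c,C,c_0,\dots$ are positive and depend only on $p$ and $K$. Unnumbered constants may change from line to line. \emph{With high probability} (w.h.p.) means with probability at least $1-Cn^{-10}$.

\begin{definition}[Clean Data]
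We consider two models, each with parameters $\alpha,\gamma,\Lambda$. In both, $\omega=\min\{n,\ d+\tau^2n^2/\gamma^2\}$.
\begin{itemize}
\item[\textup{(F)}] \emph{Fixed subspaces.} The matrix $\bL$ is deterministic, and
\[
\alpha=\max_i\alpha_i,\qquad\gamma=\sigma_r(\bL),\qquad\Lambda=\alpha\omega+\log n .
\]
\item[\textup{(R)}] \emph{Random subspaces.} We have $\bL=\bA\bB$, where $\bB\in\R^{r\times n}$ is any deterministic matrix of rank $r$, and $\bA\in\R^{d\times r}$ has i.i.d.\ $\mathcal N(0,1/d)$ entries independent of $\bS$. Here
\[
\alpha=(r+\log n)/d,\qquad\gamma=\sigma_r(\bB),\qquad\Lambda=(\omega/d)\log n .
\]
\end{itemize}
\end{definition}
A block-diagonal $\bB$ in (R) gives independent uniformly random subspaces with arbitrary coefficients. One may always use the bound $\omega\le n$, which removes $\tau$ and $\gamma$ from $\Lambda$.

\subsubsection{Concentration Estimates}
We need some standard facts, justified in Appendix~\ref{app:std}.
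\begin{lemma}\label{lem:std}
Let $\mb y$ be a row of $\bS$, or the vector $\bS\mb v$ for a fixed unit vector $\mb v$.
\begin{enumerate}
\item[(i)] For fixed $\mb q$ and $t>0$, $\Pb(|\ip{\mb y}{\mb q}|>C\tau t\nm{\mb q})\le2e^{-t^2}$.
\item[(ii)] For a fixed projector $\bP$ of rank $k$, a fixed vector $\mb b$, and $t\ge k$,
\[
\Pb\big(\nm{\bP(\mb y+\mb b)}^2\le\tau^2k/4\big)\le Ce^{-ck},\qquad \Pb\big(\nm{\bP\mb y}^2>C\tau^2t\big)\le2e^{-t}.
\]
\item[(iii)] With probability at least $1-Ce^{-cd}$,
\[
\nm{\bS}_2\le C\tau\sqrt{n+d},\qquad\nm{\bS\bV}_2\le C\tau\sqrt d,\qquad\nm{\bS}_1\ge c\tau nd,
\]
and also $\sigma_d(\bS)\ge\tau\sqrt n/2$ if $n\ge Cd$.
\end{enumerate}
\end{lemma}
By (ii), $\mb y+\mb b$ lies in a fixed subspace of codimension $k$ with probability at most $Ce^{-ck}$.

\subsection{Exact Recovery by Robust LRR -- A Threshold in the Sample Size}

\begin{theorem}[Exact Recovery]\label{thm:exact}
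There are constants $c_0,c_1,C_1$ with the following property. In model \textup{(F)} or \textup{(R)}, suppose that $n>d$ and
\begin{equation}\label{cond}
\alpha\log n\le c_0,\qquad \eta:=\frac{\sqrt{\nu\Lambda}}{1-d/n}\le c_0 .
\end{equation}
Then w.h.p.\ robust LRR is exact at every $\lambda$ in the nonempty interval
\begin{equation}\label{window}
\frac{C_1\eta}{\tau n}\le\lambda\le\frac{c_1}{\tau n}.
\end{equation}
\end{theorem}

\begin{theorem}[Failure]\label{thm:fail}
There is a constant $c_2$ such that the following hold for every fixed $\bL$ of rank $r$.
\begin{enumerate}
\item[(a)] If $r\le c_2d$ and $n\le d+c_2\sqrt{rd}$, then with probability at least $1-Ce^{-cr}$ there is no $\lambda>0$ for which \eqref{lrr} has a minimizer with $\bE=\bS$.
\item[(b)] If $n<d$, then with probability at least $1-Ce^{-c(d-n)}$ no feasible point of \eqref{lrr} has $\bE=\bS$.
\end{enumerate}
\end{theorem}
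Theorem~\ref{thm:fail} applies to model (R) by conditioning on $\bA$. It shows that the first bound below is tight up to the factor $\sqrt{\mu\log n}$.

\begin{corollary}[Sample Size]\label{cor:size}
Let $\nu\le\mu r/n$. For every $\tau>0$, the conclusion of Theorem~\ref{thm:exact} holds
\begin{enumerate}
\item[(a)] in model \textup{(R)}, if $(\mu r+\log n)\log n\le cd$ and $n\ge d+C\sqrt{\mu rd\log n}$;
\item[(b)] in model \textup{(F)} with $\alpha\le\mu r/d$, if $\mu r(\mu r+\log n)\le cd$ and $n\ge d+C\sqrt{\mu r(\mu r+\log n)d}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\omega\le n$, the product $\nu\Lambda$ is at most $\mu r\log n/d$ in (a) and $\mu r(\mu r+\log n)/d$ in (b). Also $1-d/n\ge\frac12\min\{1,m/d\}$. This gives \eqref{cond}.
\end{proof}
The restriction to rank about $\sqrt d$ in (b) also arises in Robust PCA when only the row norms of $\bU$ and $\bV$ are controlled. There Chen~\cite{chen} relates it to the planted clique problem.

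\begin{corollary}[Exact Kernel and Segmentation]\label{cor:seg}
If robust LRR is exact, its minimizer satisfies $(\bZ^*)^\dagger\bZ^*=\bV\bV^\top\succeq\mb0$. Suppose further that the subspaces are independent, and that subspace $k$, of dimension $d_k$, carries more than $d_k$ samples, any $d_k$ of which are linearly independent. Then the connected components of the support graph of $(\bZ^*)^\dagger\bZ^*$ are the true groups.
\end{corollary}
\begin{proof}
The matrix $\bZ^*=\bX^\dagger\bL$ has the row space of $\bL$, and $\bV\bV^\top$ is block-diagonal along the groups~\cite{ck}. If block $k$ split into two blocks of sizes $n',n''\ge1$, the ranks of the two sets of samples would add up to $d_k$. But $\min(n',d_k)+\min(n'',d_k)>d_k$.
\end{proof}

We now prepare the proofs. Whenever $\bX\bZ=\bL$ is solvable, put
\[
\bZ_0=\bX^\dagger\bL,\qquad\bO=\pol(\bZ_0),\qquad\bF=(\bX^\dagger)^\top\bO\in\R^{d\times n}.
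\]
The matrix $\bF$ plays the part that $\bU\bV^\top$ plays for PCP. Unlike $\bU\bV^\top$, it depends on $\bS$, so we need an inequality for the loss that holds in all directions at once. The method of the next proof is that of $\ell_1$ subspace embeddings~\cite{tal,cp}. A related inequality on the range of $\mathcal P$ appears in~\cite{gong}.

\begin{lemma}[Uniform Growth]\label{lem:grow}
Let $\bL$ be fixed, $d\le n$, and $(\max_i\alpha_i+\nu)\log n\le c$ with $c$ small enough. Then w.h.p., for all $\Del\in\R^{d\times n}$,
\begin{equation}\label{grow}
\nm{\bS-\Del}_1-\nm{\bS}_1\ge\frac p2\nm{\Del}_1-C_2\sqrt n\,\nm{\mathcal P_\perp(\Del)}_* .
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi_{ij}(t)=|t|$ if $S_{ij}=0$, and $\phi_{ij}(t)=-t\sgn S_{ij}$ otherwise. These functions are independent, positively homogeneous and $1$-Lipschitz. They satisfy
\[
|S_{ij}-t|-|S_{ij}|\ge\phi_{ij}(t),\qquad\Ex\phi_{ij}(t)\ge p|t| .
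\]
Put $\epsilon^2=(\max_i\alpha_i+\nu)\log n$ and $\mathcal B=\{\Del:\epsilon\nm{\Del}_1+\sqrt n\nm{\mathcal P_\perp(\Del)}_*\le1\}$, and let
\[
W=\sup_{\Del\in\mathcal B}\Big|\sum_{i,j}\big(\phi_{ij}(\Delta_{ij})-\Ex\phi_{ij}(\Delta_{ij})\big)\Big| .
\]
Let $\bR$ have independent uniform signs as entries, and let $\ell=10\log n$. Symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{lt} each cost a factor of two in $L^\ell$, so
\[
\nm{W}_{L^\ell}\le4\Big\Vert\sup_{\Del\in\mathcal B}|\ip{\bR}{\Del}|\Big\Vert_{L^\ell}
\le4\Big\Vert\frac{\nm{\mathcal P(\bR)}_\infty}{\epsilon}+\frac{\nm{\bR}_2}{\sqrt n}\Big\Vert_{L^\ell}.
\]
The second step uses $\ip{\bR}{\Del}=\ip{\mathcal P(\bR)}{\Del}+\ip{\bR}{\mathcal P_\perp(\Del)}$.

Entry $(i,j)$ of $\mathcal P(\bR)$ is a Rademacher sum of variance $\nm{\mathcal P(\mb e_i\mb e_j^\top)}_F^2\le\alpha_i+\nu$. By Khintchine's inequality, $\nm{\mathcal P(\bR)}_\infty$ has $L^\ell$ norm at most $(nd)^{1/\ell}\sqrt{10}\,\epsilon\le C\epsilon$. The $L^\ell$ norm of $\nm{\bR}_2$ is at most $C\sqrt n$~\cite[Theorem~4.4.5]{ver}. Markov's inequality now gives $W\le C$ with probability at least $1-e^{-\ell}$. On this event, by homogeneity,
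\[
\sum_{i,j}\phi_{ij}(\Delta_{ij})\ge(p-C\epsilon)\nm{\Del}_1-C\sqrt n\nm{\mathcal P_\perp(\Del)}_*\quad\text{for all }\Del .
\]
It remains to take $c$ so small that $C\epsilon\le p/2$.
\end{proof}

\begin{lemma}[Optimality]\label{lem:opt}
Suppose that $\bX\bZ=\bL$ is solvable and \eqref{grow} holds. Then robust LRR is exact at every $\lambda$ with
\[
2\nm{\bF}_\infty/p<\lambda\le1/(C_2\sqrt n\nm{\bS}_2).
\]
\end{lemma}
\begin{proof}
Every feasible point has the form $(\bZ_0+\bH,\bS-\Del)$ with $\Del=\bX\bH$. Put $\bH_\perp=(\bI-\bO\bO^\top)\bH(\bI-\bV\bV^\top)$. The subgradient inequality for the nuclear norm gives
\[
\nm{\bZ_0+\bH}_*\ge\nm{\bZ_0}_*+\ip{\bO}{\bH}+\nm{\bH_\perp}_* .
\]
The columns of $\bO$ lie in the row space of $\bX$, so $\bO=\bX^\top\bF$ and $\ip{\bO}{\bH}=\ip{\bF}{\Del}$. Next, $\bQ\bX=\bQ\bS$, and $\bQ\bX\bO=\mb0$ because $\bX\bZ_0=\bL$. Hence $\mathcal P_\perp(\Del)=\bQ\bS\bH_\perp$. By \eqref{grow}, the objective exceeds its value at $(\bZ_0,\bS)$ by at least
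\[
\big(\lambda p/2-\nm{\bF}_\infty\big)\nm{\Del}_1+\big(1-\lambda C_2\sqrt n\nm{\bS}_2\big)\nm{\bH_\perp}_* .
\]
Every minimizer therefore has $\Del=\mb0$. Its first component solves $\bX\bZ=\bL$ with least nuclear norm, so it equals $\bZ_0$.
\end{proof}

The main task is to estimate $\bF$. Its polar factor involves an inverse square root of a matrix that may be arbitrarily ill-conditioned. The next lemma controls a rank-one update of such a root with no loss.

\begin{lemma}[Rank-One Update]\label{lem:root}
Let $\bM$ be positive definite on an $r$-dimensional space. Fix an orthonormal eigenbasis with eigenvalues $\mu_1\ge\dots\ge\mu_r$, and let $\bPi_k$ project onto the span of its first $k$ vectors. For every $\mb g$ there are $\pi_k\ge0$ with $\sum_k\pi_k\le1$ such that
\[
(\bM+\mb g\mb g^\top)^{-1/2}\mb g=\sum_{k=1}^r\pi_k\bPi_k\bM^{-1/2}\mb g .
\]
\end{lemma}
\begin{proof}
The function $f(t)=1/(1+\mb g^\top(\bM+t\bI)^{-1}\mb g)$ is nondecreasing on $[0,\infty)$, with values in $(0,1]$. The identity $x^{-1/2}=\pi^{-1}\int_0^\infty(x+t)^{-1}t^{-1/2}dt$ and the Sherman--Morrison formula give
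\[
(\bM+\mb g\mb g^\top)^{-1/2}\mb g=\frac1\pi\int_0^\infty f(t)(\bM+t\bI)^{-1}\mb g\,\frac{dt}{\sqrt t}=\psi(\bM)\bM^{-1/2}\mb g,
\]
where
\[
\psi(x)=\frac1\pi\int_0^\infty\frac{f(xu)}{(1+u)\sqrt u}\,du .
\]
Thus $\psi$ is nondecreasing with values in $[0,1]$. Take $\pi_k=\psi(\mu_k)-\psi(\mu_{k+1})$ for $k<r$, and $\pi_r=\psi(\mu_r)$.
\end{proof}

We apply this to the deletion of a row. Leave-one-out arguments have been used for Robust PCA in~\cite{cfmy}, and the description of $\bX^\dagger$ by distances between rows and subspaces is standard in random matrix theory~\cite{tv}.

Fix $i$ with $\alpha_i<1$. Write $\mb x,\mb l,\mb s\in\R^n$ for row $i$ of $\bX,\bL,\bS$, and use primes for the matrices with row $i$ deleted. Then $\bL'$ has the same row space as $\bL$. The least-norm solution of $\bL'^\top\mb c=\mb l$ is $\mb c=\bU'\bU^\top\mb e_i/(1-\alpha_i)$, so
\begin{equation}\label{cnorm}
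\nm{\mb c}^2=\alpha_i/(1-\alpha_i).
\end{equation}
Let $\bN$ project onto the null space of $\bX'$, and define
\[
\bZ'=\bX'^\dagger\bL',\qquad\bO'=\pol(\bZ'),\qquad\bxi=\mb x-\bX'^\top\mb c=\mb s-\bS'^\top\mb c,
\]
\[
\delta=\nm{\bN\mb x}=\nm{\bN\bxi},\qquad\beta=\nm{\bO'^\top\bxi}.
\]
Finally, let $\bPi_k$ project onto the top $k\le\rank(\bZ')$ right singular vectors of $\bZ'$, with ties broken by a fixed rule, and put $\mb q_{jk}=\bO'\bPi_k\mb e_j$. These vectors depend only on $(\bL',\bS')$. They satisfy $\nm{\mb q_{jk}}\le\sqrt\nu$, since the range of $\bPi_k$ lies in the row space of $\bL$.

\begin{lemma}[Deleting a Row]\label{lem:loo}
Suppose that $\bX\bZ=\bL$ is solvable. If $\delta=0$, then $\beta=0$. If $\delta>0$, then $\bX\bX^\dagger\mb e_i=\mb e_i$ and
\begin{equation}\label{loo}
\nm{\bF^\top\mb e_i}^2=\frac{\beta^2}{\delta^2(\delta^2+\beta^2)},\qquad |F_{ij}|\le\frac1{\delta^2}\max_{k\le r}|\ip{\bxi}{\mb q_{jk}}| .
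\end{equation}
\end{lemma}
\begin{proof}
The system $\bX'\bZ=\bL'$ is solvable, so $\bX'\bZ'=\bL'$ and $\bZ'$ has the row space of $\bL$. Moreover,
\begin{equation}\label{resid}
\mb x^\top\bZ'-\mb l^\top=\mb x^\top\bZ'-\mb c^\top\bX'\bZ'=\bxi^\top\bZ' .
\end{equation}
If $\delta=0$, then $\mb x$ is in the row space of $\bX'$. Since $\bX'(\bZ'-\bZ_0)=\mb0$, we get $\mb x^\top\bZ'=\mb x^\top\bZ_0=\mb l^\top$, and \eqref{resid} gives $\beta=0$.

Let $\delta>0$ and $\mb w=\bN\mb x/\delta^2$. This vector lies in the row space of $\bX$ and satisfies $\bX\mb w=\mb e_i$, so $\mb w=\bX^\dagger\mb e_i$. Also $\nm{\mb w}=1/\delta$ and $\bZ'^\top\mb w=\mb0$. By \eqref{resid}, the matrix $\bZ'-\mb w\bxi^\top\bZ'$ solves $\bX\bZ=\bL$. Its columns lie in the row space of $\bX$, so
\[
\bZ_0=\bZ'-\mb w\bxi^\top\bZ' .
\]
Put $\bM=\bZ'^\top\bZ'$ and $\mb g=\bZ'^\top\bxi/\delta$, and take all inverses on the row space of $\bL$. Then $\bZ_0^\top\bZ_0=\bM+\mb g\mb g^\top$ and $\bZ_0^\top\mb w=-\mb g/\delta$. Therefore
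\[
\bF^\top\mb e_i=\bO^\top\mb w=-\delta^{-1}(\bM+\mb g\mb g^\top)^{-1/2}\mb g,\qquad\bM^{-1/2}\mb g=\bO'^\top\bxi/\delta .
\]
Since $\mb g^\top\bM^{-1}\mb g=\beta^2/\delta^2$, the Sherman--Morrison formula gives the identity in \eqref{loo}. Lemma~\ref{lem:root} gives the inequality.
\end{proof}

The last lemma is needed only to replace $n$ by the smaller quantity $\omega$.
\begin{lemma}[Strong Signals]\label{lem:strong}
Let $\bS$ have full row rank and least singular value $\sigma_{\min}(\bS)$, and suppose that $\theta=\nm{\bS\bV}_2/\sigma_{\min}(\bS)\le1/2$. If $\mb q$ is a unit vector in the row space of $\bX$ and $\bX\mb q$ is in the range of $\bL$, then
\[
\nm{\bS\mb q}\le4\theta\nm{\bS}_2+8\nm{\bS}_2^2/\sigma_r(\bL).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We choose $c_0$ last; no other constant depends on it. Since $\alpha\ge r/d$, $\nu\ge r/n$ and $\Lambda\ge\log n$, condition \eqref{cond} implies
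\begin{equation}\label{sizes}
d\ge\frac{r\log n}{c_0},\qquad m\ge\frac{m^2}{n}\ge\frac{r\log n}{c_0^2},\qquad\nu\log n\le c_0^2 .
\end{equation}
Failure probabilities $Ce^{-cd}$ and $Ce^{-cm}$ can thus be summed over all rows. We work on the event of Lemma~\ref{lem:std}(iii).

In model (R), standard Gaussian estimates~\cite{ver} show that w.h.p., for every $i$, we have $\sigma_r(\bA')\ge1/2$ and row $i$ of $\bA$ has squared norm at most $C\alpha$. In model (F), $\sigma_r(\bL')\ge\sqrt{1-\alpha}\,\gamma$. So in both models we may assume that, for every $i$,
\[
\alpha_i\le C\alpha\le1/2,\qquad\sigma_r(\bL')\ge\gamma/2 .
\]
Lemma~\ref{lem:grow}, applied conditionally on $\bL$, then gives \eqref{grow} w.h.p.

(\textbf{Distances.}) Given $\bL$ and $\bS'$, the projector $\bN$ is fixed and has rank at least $m+1$. By Lemma~\ref{lem:std}(ii), w.h.p.
\begin{equation}\label{dist}
\delta^2=\nm{\bN(\mb s+\mb l)}^2\ge\tau^2m/4\quad\text{for every row.}
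\end{equation}
Hence $\bX$ has full row rank, and $\bX\bZ=\bL$ is solvable.

(\textbf{The errors on the range of $\bO'$.}) We claim that for every row,
\begin{equation}\label{kappa}
\nm{\bS'\bO'}_2\le C\tau\sqrt\omega .
\end{equation}
The bound $\nm{\bS'\bO'}_2\le\nm{\bS}_2\le C\tau\sqrt n$ always holds. As $\omega\ge d$, it suffices when $n/d$ is at most a constant. When $n/d$ is larger than a suitable constant,
\[
\frac{\nm{\bS'\bV}_2}{\sigma_{\min}(\bS')}\le\frac{\nm{\bS\bV}_2}{\sigma_d(\bS)}\le C\sqrt{d/n}\le\frac12 .
\]
Lemma~\ref{lem:strong}, applied to $\bX'=\bL'+\bS'$ and the unit vectors in the range of $\bO'$, then gives the second bound $\nm{\bS'\bO'}_2\le C\tau\sqrt d+C\tau^2n/\gamma$. The two bounds together prove \eqref{kappa}.

(\textbf{The entries of $\bF$.}) There are at most $n^3$ triples $(i,j,k)$. For each,
\[
\ip{\bxi}{\mb q_{jk}}=\ip{\mb s}{\mb q_{jk}}-\ip{\mb c}{\bS'\mb q_{jk}} .
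\]
The vector $\mb q_{jk}$ is independent of $\mb s$. By Lemma~\ref{lem:std}(i), w.h.p.\ the first term is at most $C\tau\sqrt{\nu\log n}$ in absolute value for all triples. For the second term, \eqref{kappa} gives $\nm{\bS'\mb q_{jk}}\le C\tau\sqrt{\omega\nu}$.

In model (F), \eqref{cnorm} bounds the second term by $C\tau\sqrt{\alpha\omega\nu}$. In model (R), $\mb c=(\bA'^\dagger)^\top\mb a$, where $\mb a$ is row $i$ of $\bA$. Given $(\bA',\bS')$, the second term is a centered Gaussian variable with standard deviation $\nm{\bA'^\dagger\bS'\mb q_{jk}}/\sqrt d$. W.h.p.\ it is at most $C\sqrt{\log n}$ standard deviations for all triples, and hence at most $C\tau\sqrt{\nu(\omega/d)\log n}$.

In both models, \eqref{loo} and \eqref{dist} give
\[
\nm{\bF}_\infty\le\frac{C\tau\sqrt{\nu\Lambda}}{\tau^2m}=\frac{C\eta}{\tau n}.
\]
Since $\nm{\bS}_2\le C\tau\sqrt n$, Lemma~\ref{lem:opt} applies throughout \eqref{window} for suitable $C_1$ and $c_1$. The interval is nonempty when $c_0\le c_1/C_1$.
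\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
(a) Take $c_2\le1/2$, so that $n\le2d$. Put $t=\max(m,0)+r$, and fix a row $i$ with $\alpha_i\le r/d$. We first describe an event of probability at least $1-Ce^{-cr}$ that does not involve $\lambda$.

For $k\le\min(d-1,n-r)$, row $k$ of $\bX'$ lies in the span of the earlier rows with probability at most $Ce^{-c(n-k+1)}$. These probabilities sum to at most $Ce^{-cr}$. So we may assume that $\rank(\bN)\le\max(m+1,r)\le t$. By Lemma~\ref{lem:std}(ii) conditionally on $\bS'$, by Lemma~\ref{lem:std}(iii), and by \eqref{cnorm}, we may also assume that
\[
\delta\le\nm{\bN\mb s}+\nm{\mb c}\nm{\bS}_2\le C\tau\sqrt t,\qquad\nm{\bS}_1\ge c\tau nd,
\]
and that $\beta^2\ge\tau^2r/4$ if $\bO'$ has rank $r$. The last statement uses Lemma~\ref{lem:std}(ii) with $\bP=\bO'\bO'^\top$ and $\mb b=-\bS'^\top\mb c$.

On this event, suppose that some minimizer has $\bE=\bS$. Then $\bX\bZ=\bL$ is solvable, the minimizer is $(\bZ_0,\bS)$, and $\bO'$ has rank $r$. Thus $\beta>0$, and Lemma~\ref{lem:loo} gives $\delta>0$. The first expression in \eqref{loo} increases with $\beta$ and decreases with $\delta$, so
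\begin{equation}\label{Flow}
\nm{\bF^\top\mb e_i}^2\ge\frac{cr}{\tau^2t^2}.
\end{equation}

Comparison with the feasible point $(\bI,\mb0)$ gives $\lambda\nm{\bS}_1\le n$, so $\lambda\le C/(\tau d)$. By first-order optimality, $\lambda\bX^\top\bY$ is a subgradient of the nuclear norm at $\bZ_0$ for some $\bY$ with $\nm{\bY}_\infty\le1$. Hence $\lambda\bX^\top\bY\bV\bV^\top=\bO$. Multiplying on the left by $(\bX^\dagger\mb e_i)^\top$ gives $\mb e_i^\top\bF=\lambda\mb e_i^\top\bY\bV\bV^\top$, and so
\[
\nm{\bF^\top\mb e_i}^2\le\lambda^2n\le\frac{C}{\tau^2d}.
\]
With \eqref{Flow}, this forces $t\ge c\sqrt{rd}$. But $t\le(c_2+\sqrt{c_2})\sqrt{rd}$, a contradiction for small $c_2$.

(b) For $k\le n-r+1$, column $k$ of $\bS$ lies in the span of $\bU$ and the earlier columns with probability at most $Ce^{-c(d-r-k+1)}$. Summing over $k$, we get $\rank(\bQ\bS)\ge n-r+1$ with the stated probability. A solution of $\bX\bZ=\bL$ would have rank at least $r$ and satisfy $\bQ\bS\bZ=\mb0$, which is then impossible.
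\end{proof}

\begin{remark}
Corollary~\ref{cor:seg} uses the \emph{row} space of $\bZ^*$, whereas for outlying columns the kernel is read from the column space~\cite{lxy}. The distinction matters. Here $\bQ\bS\bZ^*=\mb0$, so the column space of $\bZ^*$ differs from that of $\bV$ whenever $\bQ\bS\bV\ne\mb0$.
\end{remark}

\subsection{Coherent Data: Robust LRR vs.\ PCP}
A small group of samples makes $\nu$ large. Liu and Li~\cite{liuli} overcome a large $\nu$ with a dictionary that encodes knowledge of the range of $\bL$. For strong signals, the corrupted data already contain enough of that knowledge.

\begin{theorem}\label{thm:pcp}
Consider model \textup{(R)} with $n\ge2d$ and $(r+\log n)\log n\le cd$.
\begin{enumerate}
\item[(a)] If $\nu\ge Cd/n$, then w.h.p.\ there is no $\lambda>0$ for which $\bS$ minimizes \eqref{pcp}.
\item[(b)] If $\nu\log n\le cd/n$, then w.h.p.\ robust LRR is exact on \eqref{window}.
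\item[(c)] If $\gamma\ge\tau n/\sqrt d$, then the condition in \textup{(b)} can be relaxed to $\nu\log n\le c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (b) and (c) are Theorem~\ref{thm:exact} with $\omega\le n$ and $\omega\le2d$ respectively. For (a), work on the event of Lemma~\ref{lem:std}(iii), and suppose that $\bS$ is a minimizer. Comparison with $\bE=\mb0$ gives
\[
\lambda\nm{\bS}_1\le\nm{\bX}_*-\nm{\bL}_*\le\nm{\bS}_*\le d\nm{\bS}_2,
\]
so $\lambda\le C/\sqrt n$. Also, $\lambda\bY$ is a subgradient of the nuclear norm at $\bL$ for some $\bY$ with $\nm{\bY}_\infty\le1$. Then $\bV^\top=\lambda\bU^\top\bY$, so $\nu\le\lambda^2d\le Cd/n$. This contradicts the hypothesis when its constant is large enough.
\end{proof}

For example, put $h\le n/2$ samples on one random line and the other $n-h$ on a second. Use coefficients $\pm\sqrt d$, so that the entries of $\bL$ have unit variance. Then $\nu=1/h$ and $\gamma^2=dh$. PCP needs $h\ge cn/d$, however small $\tau$ is. Robust LRR is exact as soon as
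\[
h\ge C\big(\log n+\tau(n/d)\sqrt{\log n}\big).
\]
For $n=d^2$ and $\tau=d^{-1/2}$, PCP needs a group size of order $d$, while order $\sqrt{d\log d}$ suffices for LRR. This gain requires errors that are small relative to the signal. Part (b) holds at every scale.

\subsection{The Semidefinite Constraint: Robust LRR vs.\ Robust LRR-PSD}
The matrix $\bX^\dagger\bL$ is in general not symmetric, and no symmetric matrix can take its place.

\begin{theorem}[Symmetry Prevents Error Correction]\label{thm:sym}
Let $\bL$ be fixed, $n\ge d$ and $r\le d/2$. With probability at least $1-Ce^{-cd}$, every symmetric $\bZ$ satisfies
\[
\nm{\bX\bZ-\bL}_F^2\ge c\,\frac dn\sum_{k=1}^r\min\{\sigma_k(\bL)^2,\ \tau^2n\}.
\]
In particular, no feasible point of \eqref{psd} has $\bE=\bS$.
\end{theorem}
\begin{proof}
Put $\bD=\bX\bZ-\bL$. The matrix $(\bL+\bD)\bX^\top=\bX\bZ\bX^\top$ equals its transpose. Multiply this equality by $\bU^\top$ on the left and by $\bQ$ on the right. Since $\bL^\top\bQ=\mb0$, we obtain
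\[
\Sig\bV^\top\bS^\top\bQ=\bU^\top\bX\bD^\top\bQ-\bU^\top\bD\bS^\top\bQ .
\]
Let $s=\nm{\bS}_2$ and $\bR=(\Sig+s\bI)^{-1}$. Then $\nm{\bR\bU^\top\bX}_2\le2$ and $s\nm{\bR}_2\le1$. Multiplying on the left by $\bR$ and taking Frobenius norms gives
\[
\sum_{k=1}^r\Big(\frac{\sigma_k(\bL)}{\sigma_k(\bL)+s}\Big)^2\nm{\bQ\bS\mb v_k}^2\le9\nm{\bD}_F^2,
\]
where $\mb v_k$ is column $k$ of $\bV$. By Lemma~\ref{lem:std}, with the stated probability $0<s\le C\tau\sqrt n$ and $\nm{\bQ\bS\mb v_k}^2\ge\tau^2d/8$ for all $k$. The claim follows.
\end{proof}
For instance, let $n=2d$ and $\tau\sqrt n\ge\nm{\bL}_2$. Then LRR-PSD has error at least $c\nm{\bL}_F$ for every $\lambda$, while LRR has error zero under Corollary~\ref{cor:size}.

One might still hope that the LRR-PSD minimizer has the correct range, which would suffice to recover the kernel. For large errors this fails too.

\begin{theorem}[The Range Is Not Recovered]\label{thm:range}
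In model \textup{(F)}, put $\zeta^2=\nu n(\alpha d+\log n)$. Suppose that
\[
(\alpha+\nu)\log n\le c,\qquad n\ge C\zeta^2d,\qquad\tau\sqrt n\ge C\zeta\nm{\bL}_2 .
\]
Then w.h.p., for every $\lambda>0$, no minimizer of \eqref{psd} has range equal to the row space of $\bL$.
\end{theorem}
\begin{proof}
Note that $\zeta\ge1$ and $r\le\alpha d\le cd/\log n$. We work on the events of Lemma~\ref{lem:std}(iii) and Lemma~\ref{lem:grow}. Apply Lemma~\ref{lem:std}(ii) to $\bQ\bS\mb v$, with $\mb v$ in a net of small constant mesh on the unit sphere of the row space of $\bL$. The net has $e^{Cr}$ points and $\nm{\bS\bV}_2\le C\tau\sqrt d$, so w.h.p.\ $\sigma_r(\bQ\bS\bV)\ge c\tau\sqrt d$. By the same lemma, w.h.p.
\[
\nm{\mb e_i^\top\bQ\bS\bV}\le\nm{\mb e_i^\top\bS\bV}+\sqrt\alpha\,\nm{\bS\bV}_2\le C\tau\sqrt{\alpha d+\log n}\quad\text{for all }i .
\]
Let $\mathcal W$ be the span of the columns of $\bU$ and $\bQ\bS\bV$. These two bounds show that the projector onto $\mathcal W$ has diagonal entries at most $C(\alpha d+\log n)/d$.

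Suppose that $\bZ=\bV\bM\bV^\top$ with $\bM\succ\mb0$, and put
\[
\bD=\bL-\bX\bZ=\bG\bV^\top,\qquad\bG=\bU\Sig-\bX\bV\bM .
\]
The columns of $\bG$ lie in $\mathcal W$, and $\bG\ne\mb0$ because $\bQ\bG=-\bQ\bS\bV\bM$. Thus $\nm{\bD}_\infty\le C\zeta\nm{\bG}_F/\sqrt{nd}$, and
\begin{equation}\label{Dlow}
\nm{\bD}_1\ge\nm{\bD}_F^2/\nm{\bD}_\infty\ge c\sqrt{nd}\,\nm{\bG}_F/\zeta .
\end{equation}

The matrix $\bS_\perp=\bS(\bI-\bV\bV^\top)=\bX(\bI-\bV\bV^\top)$ has $\sigma_d(\bS_\perp)\ge\sigma_d(\bS)-\nm{\bS\bV}_2\ge\tau\sqrt n/4$. Put $\bW=\bS_\perp^\dagger\bG$, so that $\bV^\top\bW=\mb0$ and $\bX\bW=\bG$. For small $t>0$, consider
\[
\bZ_t=(\bV+t\bW\bM^{-1})\bM(\bV+t\bW\bM^{-1})^\top\succeq\mb0 .
\]
Then $\nm{\bZ_t}_*=\trace(\bZ_t)=\nm{\bZ}_*+O(t^2)$ and
\[
\bX-\bX\bZ_t=\bS+(1-t)\bD-t\bX\bV\bW^\top+O(t^2).
\]
Since $\mathcal P_\perp(\bD)=\mb0$, convexity and \eqref{grow} give $\nm{\bS+(1-t)\bD}_1\le\nm{\bS+\bD}_1-tp\nm{\bD}_1/2$. Moreover,
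\[
\nm{\bX\bV\bW^\top}_1\le\sqrt{nd}\,\nm{\bX\bV}_2\nm{\bW}_F\le C\sqrt{nd}\,\Big(\frac{\nm{\bL}_2}{\tau\sqrt n}+\sqrt{\frac dn}\Big)\nm{\bG}_F .
\]
By \eqref{Dlow} and the hypotheses, this is at most $p\nm{\bD}_1/4$. The objective at $\bZ_t$ is therefore smaller than at $\bZ$ by at least $t\lambda p\nm{\bD}_1/4-O(t^2)$, so $\bZ$ is not a minimizer.
\end{proof}
When $\alpha d$ and $\nu n$ are bounded, Theorem~\ref{thm:range} and Corollary~\ref{cor:size}(b) both apply once $d/\log n$, $n/(d\log n)$ and $\tau$ are large enough. On such data LRR yields the exact semidefinite kernel and LRR-PSD does not.

\section{Parameter Selection and High-Dimensional Data}
The interval \eqref{window} involves the unknown scale $\tau$. It can be estimated from the data without knowing $r$.

\begin{corollary}[Choice of $\lambda$]
Under the hypotheses of Theorem~\ref{thm:exact}, with $c_0$ small enough, w.h.p.\ robust LRR is exact at
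\[
\lambda=\frac{c_1}{2n\hat\tau},\qquad\text{where}\quad\hat\tau^{-2}=(n-d)\max_i\big[(\bX\bX^\top)^{-1}\big]_{ii}.
\]
\end{corollary}
\begin{proof}
For row $i$ we have $[(\bX\bX^\top)^{-1}]_{ii}=\nm{\bX^\dagger\mb e_i}^2=\delta^{-2}$. So \eqref{dist} gives $\hat\tau\ge\tau/2$. Now take a row with $\alpha_i\le r/d$. When $\bX'$ has full row rank, $\bN$ has rank $m+1$, so w.h.p.
\[
\delta\le\nm{\bN\mb s}+\nm{\mb c}\nm{\bS}_2\le C\tau\big(\sqrt m+\sqrt{rn/d}\big).
\]
By \eqref{sizes}, $rn/d=r+rm/d\le2m$. Hence $\hat\tau\le C\tau$, and $\lambda$ lies in \eqref{window} when $c_0$ is small.
\end{proof}

Theorem~\ref{thm:fail} rules out exact error correction when features outnumber samples, as they often do for images. Segmentation, however, needs only the row space of $\bL$, so we may discard features. In model (R), keep the first $\min(d,\lfloor n/2\rfloor)$ rows of $\bX$. After rescaling $\bB$, they again follow model (R), with the same $\bV$. Corollaries~\ref{cor:size} and~\ref{cor:seg} then recover $\bV\bV^\top$ exactly, for data of any shape, provided that
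\[
\nu\le\mu r/n,\qquad(\mu r+\log n)\log n\le c\min(d,n).
\]

\section{Summary and Outlook}
A corrupted data matrix can serve as a dictionary for correcting its own entrywise errors exactly. For incoherent data on random subspaces, the number of samples needed is $d$ plus a surplus of order $\sqrt{rd}$, up to a factor $\sqrt{\log n}$ in the surplus. The minimizer that achieves this is asymmetric. The semidefinite kernel sought in~\cite{ni} is obtained exactly by solving the unconstrained program and then forming $(\bZ^*)^\dagger\bZ^*$.

Three limitations remain. The logarithmic gap in the threshold is open. Our errors may have any common scale, but they must be centered and of comparable variance, whereas PCP allows arbitrary individual magnitudes. Finally, Theorems~\ref{thm:fail}, \ref{thm:sym} and~\ref{thm:range} concern recovery of the data and of the kernel. They do not exclude that spectral clustering finds the right groups from an inexact affinity matrix.

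\appendices
\section{Proof of Lemma~\ref{lem:std}}\label{app:std}
In both cases $\mb y$ has independent centered coordinates, with variance at least $\tau^2$ and subgaussian norm at most $C\tau$. Part (i) is Hoeffding's inequality for subgaussian sums~\cite{ver}.

For (ii), $\Ex\nm{\bP\mb y}^2$ lies between $\tau^2k$ and $C\tau^2k$. The Hanson--Wright inequality~\cite{rv} gives
\[
\Pb\big(\big|\nm{\bP\mb y}^2-\Ex\nm{\bP\mb y}^2\big|>\tau^2u\big)\le2e^{-c\min(u^2/k,\,u)} .
\]
The upper tail follows. For the lower tail we may assume $k\ge2$. Let $\widetilde\bP$ project onto the part of the range of $\bP$ orthogonal to $\bP\mb b$. Its rank is at least $k-1$, and $\nm{\bP(\mb y+\mb b)}\ge\nm{\widetilde\bP\mb y}$. Apply the displayed inequality to $\widetilde\bP$, with $u$ equal to a third of its rank.

For (iii), $\mb u^\top\bS\mb v$ has subgaussian norm at most $C\tau$ for unit vectors $\mb u,\mb v$. Union bounds over $1/4$-nets, with $9^{d+n}$ and $9^{d+r}$ pairs, give the two operator norm bounds. Next, $\Ex|S_{ij}|\ge(\Ex S_{ij}^2)^{3/2}/(\Ex S_{ij}^4)^{1/2}\ge c\tau$, and Hoeffding's inequality gives the bound on $\nm{\bS}_1$. Finally, $\nm{\bS^\top\mb u}^2$ is a sum of $n$ independent variables of subexponential norm at most $C\tau^2$. Bernstein's inequality and a $1/4$-net give $\nm{\bS\bS^\top-\Ex\bS\bS^\top}_2\le\tau^2n/2$ with probability at least $1-2\cdot9^de^{-cn}$. Since $\Ex\bS\bS^\top\succeq\tau^2n\bI$, the bound on $\sigma_d(\bS)$ follows for $n\ge Cd$. \qed

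\section{Proof of Lemma~\ref{lem:strong}}\label{app:strong}
Write $\mb q=\bX^\top\mb y=\mb b+\mb t$, with $\mb b=\bL^\top\mb y$ and $\mb t=\bS^\top\mb y$. Put $h=\nm{\bS\mb q}$ and $\sigma_r=\sigma_r(\bL)$. Since $\nm{\mb y}\le\nm{\mb t}/\sigma_{\min}(\bS)$ and $\nm{\bS\mb b}\le\nm{\bS\bV}_2\nm{\mb b}$,
\[
|\ip{\mb t}{\mb b}|=|\ip{\mb y}{\bS\mb b}|\le\theta\nm{\mb t}\nm{\mb b} .
\]
Hence $1=\nm{\mb b+\mb t}^2\ge(1-\theta^2)\nm{\mb b}^2$, and $\nm{\mb b}\le2$.

The vector $\bS\mb q=\bX\mb q-\bL\mb q$ lies in the range of $\bU$, and $\nm{\bU^\top\mb y}\le\nm{\mb b}/\sigma_r$. So $\ip{\mb t}{\mb q}=\ip{\mb y}{\bS\mb q}\le2h/\sigma_r$. It follows that
\[
\nm{\mb t}^2=\ip{\mb t}{\mb q}-\ip{\mb t}{\mb b}\le2h/\sigma_r+2\theta\nm{\mb t},
\]
and therefore $\nm{\mb t}^2\le4h/\sigma_r+4\theta^2$. Using $\nm{\bS\mb b}\le2\theta\nm{\bS}_2$, we obtain
\[
h^2\le2\nm{\bS\mb b}^2+2\nm{\bS}_2^2\nm{\mb t}^2\le16\theta^2\nm{\bS}_2^2+8h\nm{\bS}_2^2/\sigma_r .
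\]
Solving this quadratic inequality proves the lemma. \qed

\end{document}
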